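# How Much Data Does a Polytopic Tube Need? A Sharp High-Dimensional Trade-off between Samples and Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic tube Model Predictive Control starts from a contractive polytope with a manageable number of facets. We determine how much data it takes to find one. Consider a single closed-loop trajectory in dimension $d\to\infty$, driven by standard Gaussian noise or a bounded version of it. Its transition matrix is only known to have spectral norm at most $\rho$. For fixed $0<\rho<\lambda\le1$ and $\nu>0$, and for $d^{1+\nu}\le m\le e^{o(d)}$, learning a $\lambda$-contractive polytope with at most $m$ facets has a sharp threshold at
$$\frac{1-\rho^2}{(\lambda-\rho)^2}\cdot\frac{d^2}{2\log(m/d)}$$
samples. Above it, a least-squares construction succeeds with high probability. Below it, the worst-case success probability of every algorithm vanishes. We also find the exact local threshold around normal matrices. Finally, when the mean square of the state per coordinate stays bounded, neither input design nor nonlinear feedback removes the barrier of order $d^2/\log(m/d)$.

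## I. Introduction

Tube-based Model Predictive Control (MPC) enforces constraints by enclosing all possible future states in a sequence of sets. Polytopes are a popular choice for these sets because they lead to linear constraints [2]. The STT-MPC algorithm of Tranos, Russo and Proutiere [1] combines such tubes with the Least Squares Estimator (LSE). Its cross sections are $\{x:Tx\le\alpha\}$, where $T$ is a fixed matrix such that $\{x:Tx\le\mathbf 1\}$ is $\lambda$-contractive for every system in the initial parameter set.

This design uses two resources. The number of samples determines the accuracy of the model, and the number of rows of $T$ determines the size of the online problem. We ask how they are related: *if the prior knowledge does not already provide $T$, how many samples are needed to find one with $m$ rows?*

One might expect a number proportional to the dimension $d$, since this suffices to estimate a well-damped system to any fixed accuracy in spectral norm [15]. For polynomial $m$, the answer turns out to be nearly quadratic.

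**Contributions.** We work in the limit $d\to\infty$, with $d^{1+\nu}\le m\le e^{o(d)}$. All entries of the transition matrix are unknown, and the noise is Gaussian or radially clipped Gaussian.

(i) For data collected under a fixed feedback, and closed-loop matrices of norm at most $\rho$, we establish the threshold stated in the abstract (Theorem 3). The lower bound concerns contractivity for the true system, so no choice of confidence set or certificate can avoid it.

(ii) In a small neighborhood of a normal matrix with eigenvalues $\phi_i$ of modulus at most $\rho$, the threshold is (Theorem 2)
$$\frac1{2\log(m/d)}\left(\sum_{i=1}^d\frac{\sqrt{1-|\phi_i|^2}}{\lambda-|\phi_i|}\right)^2 .$$

(iii) The algorithm attaining these thresholds also returns a confidence set. Tubes can be propagated robustly over this set with at most $2m$ linear inequalities per step (Lemma 1 and Theorem 1).

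(iv) Consider any experiment of length $t$ in which the mean square of the state per coordinate is at most a constant $\chi$. In the worst case near any given system, each step of a valid tube with $m$ facets multiplies the inradius by at least $(1-o(1))\,d/\sqrt{2\chi t\log(m/d)}$. This holds for nonlinear feedback laws and for cross sections of varying shape (Theorem 4).

**Notations.** The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The closed ball $\mathcal B(z,r)$ is Euclidean for vectors and spectral for matrices. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and a standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. Polytopes are bounded and have nonempty interior. The inradius $\operatorname{inr}(X)$ is the radius of the largest ball in $X$. A convex set $X$ is *$\lambda$-contractive* for $\Phi$ if $0\in\operatorname{int}X$ and $\Phi X\subset\lambda X$. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. Such statements, and all $o(\cdot)$ and $O(\cdot)$ bounds, are uniform over the systems and indices considered.

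## II. Related Work

Adaptive polytopic tube MPC was developed with set-membership identification in [3], [4], and with the LSE in [1], [5], [6]. Tubes whose geometry is updated online appear in [7]. The balance between complexity and conservatism is studied in [8], and [9] surveys polyhedral design. The finite-sample guarantees of [1], [5], [6] are the closest to ours. They assume that a suitable polytope or terminal set is available for the initial parameter set. We quantify the data needed to obtain such a polytope.

Invariant polytopes are computed or enforced from data in [10], [11], and [12] gives probabilistic guarantees for black-box switched systems. For known switched systems, [13] shows that polytopic Lyapunov functions may need arbitrarily many facets. On the statistical side, [14], [15] analyze the LSE in spectral norm, and [16] exhibits systems that are hard to identify because they are poorly excited. Our systems are well excited and easy to identify. We are not aware of an earlier sample complexity lower bound that depends on the number of facets, or of a matching construction.

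Several ingredients come from elsewhere. The factor $\sqrt{d/\log(m/d)}$ governs the approximation of a ball by polytopes [17]–[19]. The use of Šidák's inequality and of random polytopes in that problem goes back to Gluskin [19]. Together with Chevet's inequality for Gaussian operators [20], these results suggest the order $d^2/\log(m/d)$. Generating facets by iterating the transposed dynamics is classical [21]. The exact constants require two further steps: a confidence set fitted to the facets, and a converse in which one Gaussian vector replaces the estimation errors of all facets.

## III. Model, Objective, and Approach

### A. Model and assumptions

We observe $x_0=0,x_1,\dots,x_t$, generated by
$$x_{s+1}=Ax_s+Bu_s+w_s,\tag{1}$$
where $A\in\mathbb R^{d\times d}$ is unknown and $B$ is known. Except in Section V-D, the input is $u_s=Kx_s$ for a given gain $K$, and the unknown is $\Phi=A+BK$. We fix constants $0<\rho<\lambda\le1$.

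**Assumption 1 (Additive disturbance).** The $w_s$ are i.i.d. Their law is either $\gamma$, or the image of $\gamma$ under the projection onto $\mathcal B(0,3\sqrt d)$.

The second law is centered, rotation invariant and bounded, as in [1]. The two noise sequences can be coupled to agree up to time $t$ with probability at least $1-te^{-2d}$. Under the next assumption this tends to one, so all proofs are written for Gaussian noise.

**Assumption 2 (Scaling).** As $d\to\infty$, we have $m\ge d^{1+\nu}$ for a fixed $\nu>0$, and $\log m=o(d)$. Moreover,
$$\frac{t\ell^2}{d^2}\to\tau\in(0,\infty),\qquad\text{where }\ \ell:=\sqrt{2\log(m/d)} .$$

In particular, $\ell\to\infty$, $d=o(t)$ and $t=o(d^2)$.

### B. Objective

An algorithm is a measurable, possibly randomized, map from the data to a polytope with at most $m$ facets. It *succeeds* if this polytope is $\lambda$-contractive for $\Phi$. A class $\Theta_0=\Theta_0(d)$ of matrices, known to the algorithm, has *threshold* $\tau^\star$ if both of the following hold:

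- When $\tau>\tau^\star$, some algorithm has $\inf_{\Phi\in\Theta_0}\mathbb P_\Phi[\text{success}]\to1$.
- When $\tau<\tau^\star$, every algorithm has $\inf_{\Phi\in\Theta_0}\mathbb P_\Phi[\text{success}]\to0$.

**Remark 1.** For $\Theta_0=\mathcal B(0,\rho)$, the Euclidean ball is contractive and requires no data. If $\Phi$ is known, the polytope $\{x:|\Phi^kx|_\infty\le\lambda^k,\ 0\le k<k_0\}$ is $\lambda$-contractive once $\sqrt d\,\rho^{k_0}\le\lambda^{k_0}$, so $O(d\log d)$ facets suffice. The difficulty arises only when both data and facets are limited.

### C. General approach

We draw many random facet normals and propagate them through the estimated dynamics. The propagated normals account for the nominal motion, while the initial ones absorb the estimation error.

Algorithm 1 takes a tolerance $\varepsilon\in(0,1)$ and orthogonal projections $\Pi_1,\dots,\Pi_n$ that sum to $I$ and have ranks $d_b\ge d/(2n)$. Both $\varepsilon$ and $n$ are fixed as $d$ grows. For the class $\mathcal B(0,\rho)$ we take $n=1$.

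> **Algorithm 1.**
>
> 1. Compute $V=\sum_{s<t}x_sx_s^\top$, $\ \hat\Phi=\big(\sum_{s<t}x_{s+1}x_s^\top\big)V^{-1}$ and $\hat C=(V/t)^{-1/2}$.
> 2. Set $L=\lceil\log^2d\rceil$ and $N=\lfloor m/(2nL)\rfloor$. Draw $g_1,\dots,g_N$ i.i.d. from $\gamma$, and set $g_{-j}=-g_j$.
> 3. For $b\le n$, $1\le|j|\le N$ and $0\le k<L$, set
> $$y_{bjk}=\frac{(\hat\Phi^\top)^k\hat C\,\Pi_bg_j}{\sqrt{d_b}},\qquad a_{bk}=\frac{\|\Pi_b\hat C\hat\Phi^k\|_F}{\sqrt{d_b}}+\frac{\varepsilon\lambda^k}{(k+1)^2}.$$
> 4. Set $\bar\alpha_{bL}=0$ and $\bar\alpha_{bk}=(\bar\alpha_{b,k+1}+a_{bk})/\lambda$.
> 5. Return $\hat X=\{x:\ y_{bjk}^\top x\le\bar\alpha_{bk}\text{ for all }b,j\text{ and }k<L\}$.

The set $\hat X$ is defined by $2nNL\le m$ inequalities and contains the origin in its interior.

## IV. Tubes with Learned Facets

### A. A confidence set fitted to the facets

Let $\beta=(1+\varepsilon)/(\ell\sqrt t)$ and
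$$\Omega(x)=\beta\sum_bd_b\max_j\,y_{bj0}^\top x .$$
With the convention $y_{bjL}=0$, define the convex set
$$\hat\Theta=\big\{\Psi:\ y_{bjk}^\top\Psi x\le y_{bj,k+1}^\top x+a_{bk}\,\Omega(x)\ \text{ for all }x,b,j\text{ and }k<L\big\}.$$
It restricts the model error only along the facet normals. Theorem 1 shows that it contains $\Phi$ w.h.p.

### B. Linear constraints for the tube

Let $T$ be the matrix with rows $y_{bjk}^\top$, $k<L$, and let $X(\alpha)=\{x:Tx\le\alpha\}$. Put $\alpha_{bjL}=0$. As in [8], the parametric uncertainty enters through a scalar bound, so the vertices of $\hat\Theta$ are never enumerated.

**Lemma 1.** *Let $\mathcal W$ be compact. Suppose that $\alpha,\alpha^+,v$ and $\sigma\in\mathbb R^n$ satisfy, for all $b,j$ and $k<L$,*
$$\alpha_{bj0}\le\sigma_b,\qquad \alpha_{bj,k+1}+a_{bk}\,\beta\sum_{b'}d_{b'}\sigma_{b'}+y_{bjk}^\top Bv+\max_{w\in\mathcal W}y_{bjk}^\top w\le\alpha^+_{bjk}.$$
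*Then $\Psi x+Bv+w\in X(\alpha^+)$ for all $x\in X(\alpha)$, $\Psi\in\hat\Theta$ and $w\in\mathcal W$. In particular, $\Psi\hat X\subset\lambda\hat X$ for all $\Psi\in\hat\Theta$ whenever*
$$\beta\sum_bd_b\bar\alpha_{b0}\le1.\tag{2}$$

*Proof.* On $X(\alpha)$ we have $\Omega(x)\le\beta\sum_bd_b\sigma_b$. Inserting this in the definition of $\hat\Theta$ gives the first claim. For the second, take $\alpha_{bjk}=\bar\alpha_{bk}$, $\alpha^+=\lambda\alpha$, $\sigma_b=\bar\alpha_{b0}$, $v=0$ and $\mathcal W=\{0\}$. ∎

## V. Analysis

We first analyze Algorithm 1, and then prove the converses. We use five standard facts about a standard Gaussian vector $g$.

- **(F1)** Hanson–Wright inequality [22]: $\mathbb P[|g^\top Jg-\operatorname{tr}J|>s]\le2\exp(-c\min(s^2/\|J\|_F^2,\,s/\|J\|))$, for a universal $c>0$.
- **(F2)** If $f$ is 1-Lipschitz, then $\mathbb P[f(g)>\mathbb Ef(g)+s]\le e^{-s^2/2}$. Also, a standard Gaussian $d\times d$ matrix has norm at most $3\sqrt d$ w.h.p.
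- **(F3)** Maurey's inequality [23]: $\mathbb P[\operatorname{dist}(g,\mathcal S)>s]\le e^{-s^2/4}/\gamma(\mathcal S)$ for every Borel set $\mathcal S$.
- **(F4)** Šidák's inequality [24]: the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **(F5)** Anderson's inequality [25]: $\gamma(\mathcal S+z)\le\gamma(\mathcal S)$ if $\mathcal S$ is convex and symmetric.

### A. Performance of Algorithm 1

Define
$$\Sigma=\sum_{k\ge0}\Phi^k(\Phi^k)^\top,\qquad C=\Sigma^{-1/2},\qquad U=\sum_{s<t}w_sx_s^\top .$$
Then $\hat\Phi-\Phi=U\hat C^2/t$. If $\|\Phi\|\le\rho$, we have $I\preceq\Sigma\preceq I/(1-\rho^2)$.

**Lemma 2.** *Let $\|\Phi\|\le\rho$, and let $\mathcal Z$ be a set of at most $m$ vectors independent of the trajectory. W.h.p.:*

*(i) $\|V/t-\Sigma\|+\|U/t\|=O(\sqrt{d/t})$, and hence $\|\hat\Phi-\Phi\|+\|\hat C-C\|=o(1)$;*

*(ii) $|\Pi_bCU^\top z|\le(1+o(1))\sqrt{td_b}\,|z|$ for all $b$ and all $z\in\mathcal Z$.*

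*Proof.* For (i) we argue as in [15]. The linear map from $w=(w_s)_{s<t}$ to $(x_s)_{s<t}$ has norm at most $(1-\rho)^{-1}$. For unit vectors $u,v$, both $u^\top Vv$ and $u^\top Uv$ therefore have the form $w^\top Jw$, with $\operatorname{rank}J\le t$ and $\|J\|\le(1-\rho)^{-2}$. By (F1), each is within $O(\sqrt{td})$ of its mean with probability at least $1-2e^{-5d}$. A union bound over pairs from a $1/4$-net of the sphere, of size at most $9^d$, gives the same order in spectral norm. Finally, $\mathbb EU=0$ and $\|\mathbb EV-t\Sigma\|=O(1)$.

For (ii) we use the method of mixtures [26]. Let $\kappa=(\log m/d)^{1/4}=o(1)$. Since $\sqrt{d/t}=O(\kappa^2)$, the event $\mathcal V=\{CVC\preceq(1+\kappa)tI\}$ holds w.h.p. Fix a unit vector $z$ and put
$$Z=\Pi_bCU^\top z=\sum_{s<t}(z^\top w_s)\,\Pi_bCx_s .$$
Given the past, $z^\top w_s$ is standard normal. Thus $\exp(v^\top Z-\frac12v^\top\Pi_bCVC\Pi_bv)$ has mean one for every $v$, and
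$$\mathbb E[\mathbf 1_{\mathcal V}\,e^{v^\top Z}]\le e^{(1+\kappa)t|v|^2/2}.$$
Averaging over $v\sim\mathcal N\big(0,\frac{\kappa}{(1+\kappa)^2t}\Pi_b\big)$ gives
$$\mathbb E\Big[\mathbf 1_{\mathcal V}\exp\frac{\kappa|Z|^2}{2(1+\kappa)^2t}\Big]\le(1+\kappa)^{d_b/2}.$$
By Markov's inequality,
$$\mathbb P\big[\mathcal V,\ |Z|>(1+\kappa)\sqrt{td_b}\big]\le e^{-d_b(\kappa-\log(1+\kappa))/2}\le e^{-d_b\kappa^2/8}.$$
Since $\log m=o(d\kappa^2)$, a union bound over $b$ and $\mathcal Z$ completes the proof. ∎

The next lemma is a standard estimate for random polytopes. We include its proof because the constant matters.

**Lemma 3.** *W.h.p., $\max_jg_j^\top u\ge\ell|u|/(1+\varepsilon)$ for all $u\in\mathbb R^d$.*

*Proof.* Fix $\kappa>0$ with $1-\kappa>1/(1+\varepsilon)$. For a unit vector $u$ and large $d$,
$$\mathbb P[g_1^\top u>(1-\kappa)\ell]\ge e^{-(1-\kappa)\ell^2/2}=(d/m)^{1-\kappa}.$$
Hence $\max_jg_j^\top u\le(1-\kappa)\ell$ has probability at most $\exp(-d^{1+\nu\kappa}/(4nL))$. This allows a union bound over a $1/d$-net of the sphere of size at most $(3d)^d$. By (F2), $\max_j|g_j|\le2\sqrt d$ w.h.p., so passing from the net to the sphere loses at most $2/\sqrt d$. ∎

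The performance of Algorithm 1 is governed by
$$\Lambda(\Phi)=\frac1d\sum_b\sqrt{d_b}\sum_{k\ge0}\lambda^{-k-1}\|\Pi_bC\Phi^k\|_F .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Uniformly over $\|\Phi\|\le\rho$, w.h.p. the set $\hat X$ is bounded, $\Phi\in\hat\Theta$, and*
$$\beta\sum_bd_b\bar\alpha_{b0}\le\frac{1+\varepsilon}{\sqrt\tau}\Big(\Lambda(\Phi)+\frac{2\varepsilon}\lambda\Big)+o(1).\tag{3}$$
*Consequently, if $\Theta_0\subset\mathcal B(0,\rho)$ and $\limsup_d\sup_{\Theta_0}\Lambda<\sqrt\tau$, then for small enough $\varepsilon$ Algorithm 1 succeeds w.h.p., uniformly over $\Theta_0$.*

*Proof.* Fix $\rho<\rho_1<\rho_2<\lambda$. All estimates below hold w.h.p. By Lemma 2(i), $\|\hat\Phi\|\le\rho_1$. Since $\|\hat\Phi^k-\Phi^k\|\le k\rho_1^{k-1}\|\hat\Phi-\Phi\|$, we have, uniformly in $k$,
$$\|\hat C\hat\Phi^k-C\Phi^k\|=o(1)\rho_2^k.\tag{4}$$
Let $f_{bk}=\|\Pi_bC\Phi^k\|_F/\sqrt{d_b}\le\rho^k$. Then (4) gives
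$$a_{bk}=f_{bk}+\frac{\varepsilon\lambda^k}{(k+1)^2}+o(1)\rho_2^k.\tag{5}$$
As $\bar\alpha_{b0}=\sum_{k<L}\lambda^{-k-1}a_{bk}$ and $\beta d\to(1+\varepsilon)/\sqrt\tau$, this proves (3).

Next, apply Lemma 3 to each $u=\Pi_b\hat Cx$. For large $d$,
$$\Omega(x)\ge\sum_b\sqrt{d_b/t}\;|\Pi_b\hat Cx|\ge|x|/\sqrt d,\tag{6}$$
where the last step uses $\|\hat C^{-1}\|=O(1)$ and $t=o(d^2)$. Hence $\hat X$ is bounded.

It remains to show that $\Phi\in\hat\Theta$. The normals depend on the data, so we compare them with the vectors
$$z_{bjk}=(\Phi^\top)^kC\,\Pi_bg_j/\sqrt{d_b},$$
which do not. As a function of $g_j$, the norm $|z_{bjk}|$ is $\rho^k/\sqrt{d_b}$-Lipschitz and has mean at most $f_{bk}$. By (F2) and $\log m=o(d)$, we have $|z_{bjk}|\le f_{bk}+o(1)\rho^k$ and $|\Pi_bg_j|\le2\sqrt{d_b}$ for all indices. Then (4) gives $|y_{bjk}-z_{bjk}|=o(1)\rho_2^k$ for $k<L$. Both parts of Lemma 2 now yield, for every $b'$,
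$$|\Pi_{b'}\hat CU^\top y_{bjk}|\le|\Pi_{b'}CU^\top z_{bjk}|+o(1)\rho_2^k\|U\|\le\sqrt{td_{b'}}\,\big(f_{bk}+o(1)\rho_2^k\big).$$
Combining this with (6), we get for all $x$
$$|y_{bjk}^\top(\Phi-\hat\Phi)x|\le\frac1t\sum_{b'}|\Pi_{b'}\hat CU^\top y_{bjk}|\,|\Pi_{b'}\hat Cx|\le\big(f_{bk}+o(1)\rho_2^k\big)\Omega(x).$$
For $k<L-1$ we have $y_{bjk}^\top\hat\Phi x=y_{bj,k+1}^\top x$. For $k=L-1$, (6) and the choice of $L$ give
$$|y_{bjk}^\top\hat\Phi x|=O(\sqrt d\,\rho_1^L)\,\Omega(x)=o(1)\rho_2^k\,\Omega(x).$$
Since $\sup_k(k+1)^2(\rho_2/\lambda)^k<\infty$, the middle term of (5) absorbs all errors of size $o(1)\rho_2^k$. Thus $\Phi\in\hat\Theta$.

The last claim of the theorem follows from (3) and Lemma 1. ∎

### B. Two lemmas for the converses

The lower bounds place a Gaussian prior on the system. In what follows, "the data" includes the internal randomness of the algorithm.

**Lemma 4.** *Let $A=A_0+G_0/\sqrt{t_0}$, where $t_0>0$ and $G_0$ is a standard Gaussian matrix. Under any causal choice of inputs,*
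$$A=\tilde A+GD,\qquad D=(t_0I+V)^{-1/2},$$
*where $\tilde A$ is a function of the data and $G$ is a standard Gaussian matrix independent of the data.*

*Proof.* The factors of the likelihood that come from the input policy do not involve $A$. The posterior density is therefore proportional to
$$\exp\Big(-\frac{t_0}2\|A-A_0\|_F^2-\frac12\sum_{s<t}|x_{s+1}-Bu_s-Ax_s|^2\Big).$$
Under this density, the rows of $A$ are independent Gaussian vectors with covariance $D^2$. ∎

A facet with unit normal $T_i$ sees the error vector $G^\top T_i$, which varies with $i$. The next lemma lets us replace these vectors by a single one. Set
$$q=\big(8d/\ell+4\log(m^2d^3)\big)^{1/2}=o(\sqrt d).$$

**Lemma 5.** *Let $Q=\{x:|T_i^\top x|\le1\ \forall i\}$ be defined by at most $m$ unit vectors $T_i$. Let $(\mathcal S_i)$ be at most $m$ closed sets with $\gamma(\mathcal S_i)\ge1/(md)$, and let $J\in\mathbb R^{d\times d}$. With probability $1-O(d^{-2})$, a vector $g\sim\gamma$ satisfies:*

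*(a) $|g|\le2\sqrt d$ and $g^\top Jg\ge\operatorname{tr}J-d^{2/3}\|J\|$;*

*(b) $|\ell\xi-g|\le q$ for some $\xi\in Q$;*

*(c) $\operatorname{dist}(g,\mathcal S_i)\le q$ and $\operatorname{dist}(-g,\mathcal S_i)\le q$ for all $i$.*

*For such $g$ and $\xi$,*
$$g^\top J\xi-q|J\xi|\ge\big(\operatorname{tr}J-o(d)\|J\|\big)/\ell.\tag{7}$$

*Proof.* Part (a) follows from (F1) and (F2). Each slab of $\ell Q$ has measure at least $1-e^{-\ell^2/2}/\ell=1-d/(m\ell)$. By (F4), $\gamma(\ell Q)\ge e^{-2d/\ell}$ for large $d$. By (F3), part (b) then fails with probability at most $1/(m^2d^3)$, and each of the at most $2m$ conditions in (c) fails with probability at most $1/(md^2)$. To obtain (7), write $\ell\xi=g+(\ell\xi-g)$ and use (a), (b) and $q=o(\sqrt d)$. ∎

### C. Exact thresholds

For a normal matrix $\Phi_0$ with eigenvalues $\phi_i$ of modulus at most $\rho$, and for $\mu>\rho$, let
$$\Gamma_\mu=\frac1d\sum_{i=1}^d\frac{\sqrt{1-|\phi_i|^2}}{\mu-|\phi_i|}.$$

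**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $\Phi_0=\Phi_0(d)$ be real normal matrices with $\|\Phi_0\|\le\rho$ and $\Gamma_\lambda\to\Gamma$. Let $r\to0$ with $r\sqrt d/\ell\to\infty$. Then the class $\mathcal B(\Phi_0,r)$ has threshold $\Gamma^2$.*

The condition on $r$ says that the neighborhood is large compared with the estimation error $\sqrt{d/t}$.

*Proof.* By normality, $\Phi_0=OP=PO$, where $O$ is orthogonal and $P\succeq0$ has eigenvalues $|\phi_i|$. The matrix $C$ associated with $\Phi_0$ is $C_0=(I-P^2)^{1/2}$. Matrices in the class have norm at most $\rho+o(1)$, so Section V-A applies with a slightly larger $\rho$.

*Achievability.* Let $\tau>\Gamma^2$. Order an orthonormal eigenbasis of $P$ by eigenvalue, and split it into $n$ consecutive groups with $d/(2n)\le d_b\le2d/n$. Let $\Pi_b$ project onto group $b$, and let $p_b^-\le p_b^+$ be the extreme eigenvalues of that group. Then
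$$\|\Pi_bC_0\Phi_0^k\|_F\le\sqrt{d_b}\,\sqrt{1-(p_b^-)^2}\,(p_b^+)^k .$$
Since $\sum_b(p_b^+-p_b^-)\le\rho$,
$$\Lambda(\Phi_0)\le\sum_b\frac{d_b}d\,\frac{\sqrt{1-(p_b^-)^2}}{\lambda-p_b^+}\le\Gamma_\lambda+\frac{c(\rho,\lambda)}n .$$
The argument for (4) gives $\Lambda(\Phi)=\Lambda(\Phi_0)+o(1)$ on the class. For $n$ large enough, Theorem 1 applies.

*Converse, step 1: reduction to the posterior.* Let $\tau<\Gamma^2$. Give $\Phi$ the prior of Lemma 4, centered at $\Phi_0$, with $t_0=9d/r^2=o(t)$. Then $\Phi=\tilde\Phi+GD$, with $G$ independent of the data. W.h.p., $\|G_0\|$ and $\|G\|$ are at most $3\sqrt d$, so $\Phi\in\mathcal B(\Phi_0,r)$ and $\|\Phi-\tilde\Phi\|\le r$. With Lemma 2(i), it follows that w.h.p. the data satisfy
$$\|\tilde\Phi-\Phi_0\|=o(1),\qquad\|\sqrt t\,D-C_0\|=o(1).\tag{8}$$

We claim that, for large $d$ and any data satisfying (8), the output $X$ succeeds with conditional probability less than $1/d$. The success probability averaged over the prior then vanishes. Since the prior mass of the class tends to one, this proves the converse.

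*Step 2: one error vector for all facets.* Suppose that the claim fails. Whenever $X$ is $\lambda$-contractive, so are $X\cap(-X)$ and its dilates. We may thus replace $X$ by the unit ball of the norm
$$\|x\|_X=\max_i|T_i^\top x|/\alpha_i,$$
with at most $m$ unit vectors $T_i$ and $\min_i\alpha_i=1$. Define
$$\mathcal S_i=\big\{g:\ |T_i^\top\tilde\Phi x+g^\top Dx|\le\lambda\alpha_i\|x\|_X\ \text{ for all }x\big\}.$$
Success implies $G^\top T_i\in\mathcal S_i$, and $G^\top T_i\sim\gamma$. Hence $\gamma(\mathcal S_i)\ge1/d$. Any $g$ satisfying Lemma 5(c) obeys
$$|T_i^\top\tilde\Phi x|+|g^\top Dx|-q|Dx|\le\lambda\alpha_i\|x\|_X\qquad\text{for all }i\text{ and }x.\tag{9}$$

*Step 3: a trajectory that cannot contract.* For $\mu>\lambda$ we have $\Gamma_\mu\ge\Gamma_\lambda(\lambda-\rho)/(\mu-\rho)$. We can therefore fix $\mu>\lambda$ with $\liminf\Gamma_\mu>\sqrt\tau$. Put $M=(\mu I-P)^{-1}$ and $J=C_0M$, so that $\operatorname{tr}J=d\,\Gamma_\mu$.

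The matrix $O$ preserves $\gamma$. By a union bound, there is a vector $g$ such that all $g^{(k)}=O^kg$, $0\le k\le d$, satisfy (a)–(c) of Lemma 5. Let $\xi_k\in Q$ be the corresponding points from (b), and define
$$z_0=Mg^{(0)}/\ell,\qquad z_{k+1}=(\tilde\Phi z_k+\xi_{k+1})/\mu .$$
Since $O$ commutes with $M$, we have $\mu Mg^{(k+1)}=\Phi_0Mg^{(k)}+g^{(k+1)}$. The errors $\delta_k=\ell z_k-Mg^{(k)}$ thus satisfy $\delta_0=0$ and
$$\mu\delta_{k+1}=\tilde\Phi\delta_k+(\tilde\Phi-\Phi_0)Mg^{(k)}+(\ell\xi_{k+1}-g^{(k+1)}).$$
The last two terms have norm $o(\sqrt d)$, and $\|\tilde\Phi\|\le\lambda<\mu$. Hence $\max_k|\delta_k|=o(\sqrt d)$. By (8) and (a), for large $d$,
$$g^{(k)\top}Dz_k-q|Dz_k|=\frac{g^{(k)\top}Jg^{(k)}+o(d)}{\ell\sqrt t}\ge\frac{\Gamma_\mu}{\sqrt\tau}-o(1)\ge1 .$$
Applying (9) to $g^{(k)}$ and $z_k$ gives
$$|T_i^\top\tilde\Phi z_k|+1\le\lambda\alpha_i\|z_k\|_X\qquad\text{for all }i\text{ and all }k\le d.\tag{10}$$
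For $k<d$, the left side is at least $\mu|T_i^\top z_{k+1}|$, because $\xi_{k+1}\in Q$. Therefore $\|z_{k+1}\|_X\le(\lambda/\mu)\|z_k\|_X$. As $\|z_0\|_X\le|z_0|=O(\sqrt d)$, we obtain $\|z_d\|_X\to0$.

However, (10) with $k=d$ and $\alpha_i=1$ gives $\|z_d\|_X\ge1/\lambda$. This contradiction proves the claim. ∎

**Theorem 3.** *Under Assumptions 1 and 2, the class $\mathcal B(0,\rho)$ has threshold*
$$\tau^\star=\frac{1-\rho^2}{(\lambda-\rho)^2}.$$
*For $\tau>\tau^\star$, Algorithm 1 with $n=1$ and small enough $\varepsilon$ succeeds w.h.p.*

*Proof.* If $\tau<\tau^\star$, apply Theorem 2 to $\Phi_0=\rho'I$, with $\rho'<\rho$ close enough to $\rho$. The neighborhood in that theorem is eventually contained in $\mathcal B(0,\rho)$.

For achievability, take $n=1$ and let $f_k=\|C\Phi^k\|_F/\sqrt d$. Then
$$\sum_kf_k^2=\operatorname{tr}(C\Sigma C)/d=1,$$
and the sequence $h_k=f_k/\rho^k$ is nonincreasing. The geometric law with ratio $\rho/\lambda$ stochastically dominates the one with ratio $\rho^2$. Using this and then the Cauchy–Schwarz inequality,
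$$(\lambda-\rho)\Lambda(\Phi)=\sum_k\Big(1-\frac\rho\lambda\Big)\Big(\frac\rho\lambda\Big)^kh_k\le\sum_k(1-\rho^2)\rho^{2k}h_k\le\Big((1-\rho^2)\sum_kf_k^2\Big)^{1/2}.$$
Thus $\Lambda(\Phi)\le\sqrt{\tau^\star}$ on the whole class, including its non-normal members, and Theorem 1 applies. ∎

**Remark 2.** The converses in Theorems 2 and 3 also hold for polytopes with at most $m$ *vertices*. If such a polytope $X$ succeeds, then $D^{-1}X^\circ$, where $X^\circ$ is its polar, has at most $m$ facets. This set is $\lambda$-contractive for $D^{-1}\tilde\Phi^\top D+G^\top D$. Since $C_0$ commutes with $\Phi_0^\top$, (8) gives $\|D^{-1}\tilde\Phi^\top D-\Phi_0^\top\|=o(1)$. Steps 2 and 3 then apply with $\Phi_0^\top$ in place of $\Phi_0$.

### D. Arbitrary experiments, feedback laws, and cross sections

We now let the algorithm choose the inputs in (1) in any causal way. For a constant $\chi>0$, define the event
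$$\mathcal E=\Big\{\sum_{s<t}|x_s|^2\le\chi td\Big\}.$$
It holds, for example, whenever the experiment respects the constraint $|x_s|_\infty\le\sqrt\chi$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $A_0$ and $B$ be arbitrary, let $r\sqrt d/\ell\to\infty$, and fix $0<\eta<(\chi\tau)^{-1/2}$. In each of the following two settings, every algorithm satisfies*
$$\inf_{A\in\mathcal B(A_0,r)}\mathbb P_A[\mathcal E\cap\mathcal F]\to0 .$$

*(i) The algorithm returns polytopes $X$ and $X^+$, each with at most $m$ facets, and a feedback law $\pi$ on $X$. The event $\mathcal F$ is that $Ax+B\pi(x)\in X^+$ for all $x\in X$, and $\operatorname{inr}(X^+)\le\eta\operatorname{inr}(X)$.*

*(ii) The algorithm returns a gain $K$ and a matrix $T$ with at most $m$ rows, all nonzero. The event $\mathcal F$ is that some entrywise nonnegative matrix $H$, of spectral radius at most $\eta$, satisfies $HT=T(A+BK)$.*

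*Proof.* Fix $\kappa>0$ such that $\eta<((\chi+\kappa)\tau)^{-1/2}$, and use the prior of Lemma 4 with $t_0=\kappa t$. It gives mass $1-o(1)$ to $\mathcal B(A_0,r)$. Condition on data in $\mathcal E$. Then $\|D\|\le(\kappa t)^{-1/2}$, and Jensen's inequality gives $\operatorname{tr}D\ge d/\sqrt{(\chi+\kappa)t}$. Hence, for large $d$,
$$\big(\operatorname{tr}D-o(d)\|D\|\big)/\ell>\eta.\tag{11}$$
It suffices to show that $\mathcal F$ has conditional probability at most $1/d$.

(i) Let $\mathcal B(\bar x,R)$ be a largest ball in $X$, and let $Q$ be defined by the unit facet normals of $X$. Then $\bar x+RQ\subset X$. Let $\Pi$ be the orthogonal projection onto $(D\bar x)^\perp$. Condition also on $G(I-\Pi)$, which is independent of $G\Pi$. For $x=\bar x+R\xi$ with $\xi\in Q$, we then have
$$Ax+B\pi(x)=F(\xi)+R\,G\Pi D\xi,$$
where the map $F$ is fixed by the conditioning.

Write $X^+=\{x:\ n_i^\top x\le\alpha_i^+\ \forall i\}$ with unit vectors $n_i$. Suppose that $\mathcal F$ has conditional probability at least $1/d$. Then each set
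$$\mathcal S_i=\big\{g:\ n_i^\top F(\xi)+R\,g^\top\Pi D\xi\le\alpha_i^+\ \text{ for all }\xi\in Q\big\}$$
has measure at least $1/d$. Take $g$ and $\xi$ from Lemma 5 with $J=\Pi D$, and note that $\operatorname{tr}J\ge\operatorname{tr}D-\|D\|$. By (7) and (11),
$$\eta':=g^\top J\xi-q|J\xi|>\eta .$$
By (c), $n_i^\top F(\xi)+R\eta'\le\alpha_i^+$ for all $i$. So $X^+$ contains the ball $\mathcal B(F(\xi),\eta'R)$, which contradicts the inradius condition in $\mathcal F$.

(ii) Rescaling the rows of $T$ changes $H$ by a positive diagonal similarity, so we may assume that they are unit vectors $T_i$. Let $Q$ be as in Lemma 5, and let $h(y)=\sup_{\xi\in Q}y^\top\xi$. The identity $HT=T(A+BK)$ implies
$$\sum_jH_{ij}\ge h\big((\tilde A+BK)^\top T_i+DG^\top T_i\big).$$
The spectral radius of a nonnegative matrix is at least its smallest row sum. On $\mathcal F$, the right side is therefore at most $\eta$ for some $i$. By (F5), for each $i$ this has probability at most $\gamma(\mathcal S)$, where $\mathcal S=\{g:h(Dg)\le\eta\}$.

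Suppose that $\gamma(\mathcal S)\ge1/(md)$. Lemma 5 with $J=D$ gives $g$, $\xi\in Q$ and $g'\in\mathcal S$ with $|g-g'|\le q$. By (7) and (11),
$$h(Dg')\ge g^\top D\xi-q|D\xi|>\eta,$$
a contradiction. Hence $\gamma(\mathcal S)<1/(md)$, and a union bound over $i$ concludes. ∎

When $\chi\tau<1$, we may take $\eta>1$. Part (i), applied to the first step of a tube at which the inradius ratio is at most $\eta$, shows that valid tubes must grow geometrically in the worst case. In particular, they cannot end in an invariant polytope with $m$ facets.

Part (ii) concerns the multipliers in the tube recursion $\alpha^+\ge H\alpha+TBv+\bar w$ of [1], [2]. There, $H$ may depend on the true system. If $T$ and $K$ were fixed from too little data, then in the worst case every admissible $H$ is unstable, even if $A$ is later learned exactly.

## VI. Examples

The examples below evaluate the asymptotic formulas. They are not simulations.

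*Trading facets for data.* For the class $\mathcal B(0,\rho)$, Theorem 3 gives the following leading terms.

| Facets $m$ | Samples at the threshold |
|---|---|
| $d^2$ | $\tau^\star d^2/(2\log d)$ |
| $d^{11}$ | $\tau^\star d^2/(20\log d)$ |
| $\exp(d^\theta)$, $0<\theta<1$ | $\tau^\star d^{2-\theta}/2$ |

Saving a power of $d$ in samples thus requires superpolynomially many facets.

*Dependence on the spectrum.* Take $\lambda=1$ and $\rho=0.9$. The worst-case threshold is $\tau^\star=19$. For normal matrices whose eigenvalue moduli are asymptotically uniform on $[0,\rho]$, Theorem 2 gives
$$\Gamma=\frac{\arcsin\rho+1-\sqrt{1-\rho^2}}{\rho},\qquad\Gamma^2\approx3.5 .$$

*Box-shaped confidence sets.* The experiments of [1] and the scheme of [6] enclose a spectral ball of radius $\epsilon_t$ in an entrywise box. Such a box contains both matrices $\hat\Phi\pm\epsilon_t\mathbf 1\mathbf 1^\top$. If a polytope is $\lambda$-contractive for both, its symmetrization defines a norm in which $\epsilon_t\mathbf 1\mathbf 1^\top$ has operator norm at most $\lambda$. This forces $d\epsilon_t\le\lambda$. With $\epsilon_t$ of order $\sqrt{d/t}$, contractivity over the whole box therefore needs order $d^3$ samples, whatever the number of facets. With $m=d^2$, the set $\hat\Theta$ needs only order $d^2/\log d$.

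## VII. Conclusions

For unstructured systems in high dimension with Gaussian or clipped Gaussian noise, the product $t\log(m/d)$ decides whether a contractive polytope can be learned. We found its exact critical value over a spectral-norm ball and near normal matrices, and attained it with a least-squares construction. A lower bound of the same order holds for arbitrary experiments of bounded mean-square state, nonlinear feedback, and cross sections of varying shape.

The construction supplies the contractive set and the tube inequalities. Feasibility of a particular MPC problem also depends on its constraints and initial state. The lower bounds concern one-step propagation of polytopes with few facets. They do not cover ellipsoids, lifted descriptions of sets with exponentially many facets and vertices, or direct multi-step bounds. Other noise laws may also have different thresholds. The exact local constant around a non-normal matrix remains open.
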